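# A sharp integrability threshold for Rosenbrock methods in adaptive parabolic boundary control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive multilevel trust-region method of Ulbrich and Ziems is designed for Rosenbrock time stepping, and its analysis requires the state solver to converge uniformly on bounded sets of controls. We determine how far the box constraints of their model problem can be relaxed before this property is lost. We consider the heat equation on the unit square with constant initial data and boundary condition $y_n+|y|^{p-1}y=u$, $p>2$. The Rosenbrock method is assumed to be strictly damping and to satisfy an algebraic nondegeneracy condition, as ROS3P and the linearly implicit Euler method do. For $q\ge2$, the discrete states converge in $C([0,1];L^2)$, uniformly on bounded subsets of $L^q(0,1;L^2(\partial\Omega))$ and along all time grids with vanishing maximal step, if and only if $q\ge 4p/(p+2)$. For the Stefan–Boltzmann law the threshold is $8/3$. Below it we construct nested time grids on which, with exact or sufficiently fine spatial discretization, controls tending to zero reproduce the effect of any prescribed control. For ROS3P, neighboring steps of these grids have a fixed, though large, ratio. On these grids, the discrete optimal values of the test problem of Ulbrich and Ziems, with its bounds removed, stay strictly below the true one.

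**Mathematics Subject Classification:** 49M25, 65M12, 65L06

**Keywords:** Optimal control, Rosenbrock methods, adaptive time grids, nonlinear boundary conditions, critical exponent

## 1. Introduction

In this paper we study whether linearly implicit integrators on nonuniform time grids approximate a parabolic control problem consistently. Let $\Omega=(0,1)^2$, $\Gamma=\partial\Omega$, $\Sigma=(0,1)\times\Gamma$ and $U=L^2(\Sigma)$. We consider

$$\min_{u\in U_{\rm ad}}\hat f(u):=J(S(u))+\frac\alpha2\|u\|_U^2,\qquad J(y)=\frac12\|y(1)-y_d\|^2_{L^2(\Omega)}+\frac12\|y-y_Q\|^2_{L^2((0,1)\times\Omega)},\tag{1}$$

where $\alpha>0$ and $y=S(u)$ solves

$$y_t-\Delta y=0,\qquad y_n+b(y)=u\ \text{ on }\Sigma,\qquad y(0)=y_0.\tag{2}$$

Here $y_0$ is constant and $b(y)=|y|^{p-1}y$ with $p>2$.

With $p=4$ and box constraints, this is the test problem of Ulbrich and Ziems [13], who solve it with the Rosenbrock method ROS3P [7] on adaptively refined time grids. Their abstract framework admits any closed convex $U_{\rm ad}$, including $U_{\rm ad}=U$. It rests on the hypothesis [13, Assumption 2.3, D3] that

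$$S^{h_k}(u^k)-S(u^k)\to0\tag{3}$$

along mesh refinements $h_k$, for every bounded sequence of admissible discrete controls. This hypothesis is not verified there for the integrator.

We decide the validity of (3), in the norm of $C([0,1];L^2(\Omega))$, on the scale $U_q=L^q(0,1;L^2(\Gamma))$, $q\ge2$. Set

$$q_*=\frac{4p}{p+2}.$$

For Rosenbrock methods that satisfy Assumption 2.1 below, with the control entering through its mean on each step, we prove the following.

- If $q\ge q_*$, then (3) holds on bounded subsets of $U_q$. No restriction on step ratios and no coupling of time step and mesh size is needed (Theorem 3.4).
- If $q<q_*$, there are nested time grids with the following property, provided that the spatial discretization is fine enough. For *every* $v\in U$ there are controls $u^k\to0$ in $U_q$ with $S^{h_k}(u^k)\to S(v)$ (Theorem 4.3).

In the second case the discrete problems can avoid the control cost altogether. The cause is a boundary spike of width $r$ and height $r^{-1/p}$. For $q<q_*$ such a spike is cheap to create, yet the integral of $b$ over it is of order one. The heat equation removes it in time $r^2$. A Rosenbrock method linearizes at the spike and retains the resulting flux for an entire, much longer step.

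Convergence of linearly implicit methods for a fixed parabolic problem is studied in [10], and in [11] for nonsmooth initial data. Order conditions for optimal control are derived in [8]. For fully implicit discontinuous Galerkin schemes, convergence in semilinear Robin boundary control under minimal regularity is shown in [4]. The trust-region method of [5] assumes that each iterate can be evaluated to a prescribed accuracy, and is applied to elliptic equations.

The closest negative result known to us is the divergence of linear-implicit Euler schemes for stochastic PDEs with superlinear drift [1], where the nonlinearity is treated explicitly. Wrong limits caused by the discretization of control constraints appear in [14]. We are not aware of an earlier sharp threshold for (3), or of an example in which the integrator removes the control cost. Our proofs borrow the splitting argument of Brezis and Lieb [3] and the idea of a concentration defect from Lions [9].

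Section 2 introduces the discretization. In Section 3 we identify the limits of discrete states and prove convergence for $q\ge q_*$. Section 4 contains the construction for $q<q_*$, and Section 5 applies it to the test problem of [13].

**Notations.** We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $C(L^2)$ for $C([0,1];L^2(\Omega))$. The operator $A$ is $-\Delta$ with Neumann conditions. For $0\le s'\le1$, the space $H^{s'}=H^{s'}(\Omega)$ carries the norm $\|(I+A)^{s'/2}\cdot\|$. Throughout, $s=1-1/p$, so that the trace maps $H^s$ boundedly into $L^p(\Gamma)$. The symbol $\rightharpoonup^*$ denotes convergence against test functions in $C(\overline\Sigma)$.

## 2. State equation and discretization

**2.1. The state equation.** For $u\in U$, monotone operator theory gives a unique weak solution $S(u)\in C(L^2)\cap L^2(0,1;H^1)$ with trace in $L^{p+1}(\Sigma)$. Let $Lg$ solve the heat equation with initial value zero and Neumann data $g$. For merely integrable $g$ we define it by eigenfunction expansion. The weak formulation, the comparison principle and the monotonicity of $b$ give

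$$S(u)=y_0+L\big(u-b(S(u))\big),\qquad |S(u)|\le|y_0|+L|u|,\qquad \|S(u)-S(v)\|_{C(L^2)}\le C\|u-v\|_U.\tag{4}$$

**2.2. Discretized problem.** A discretization $h$ consists of a time grid and a space $V_h$. The grid has steps $I_j=[t_j,t_{j+1})$ of length $\tau_j$, and $\tau=\max\tau_j$. The space $V_h$ is either $H^1$ or a Lagrange finite element space of fixed degree from a quasi-uniform family. By $h_k\to0$ we mean that $\tau$ and, in the second case, the mesh size tend to zero. Define $A_h$ and $B_h$ by
$$(A_hz,\psi)=(\nabla z,\nabla\psi),\qquad (B_hg,\psi)=\int_\Gamma g\psi,\qquad \psi\in V_h.$$
For $V_h=H^1$ these operators are understood weakly, and we omit the index.

An $m$-stage Rosenbrock method [6, §IV.7] has weights $\omega_i$, a strictly lower triangular matrix $(\alpha_{il})$ and a lower triangular matrix $(\gamma_{il})$ with diagonal entries $\gamma>0$. With $\beta_{il}=\alpha_{il}+\gamma_{il}$, its application to (2) reads

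$$K_{ji}=-\tau_jA_h\Big(y_j+\sum_{l\le i}\beta_{il}K_{jl}\Big)+\tau_jB_hg_{ji},\qquad y_{j+1}=y_j+\sum_i\omega_iK_{ji},\tag{5}$$

$$g_{ji}=u_j-F_i(y_j,K_j),\qquad F_i(y,K)=b\Big(y+\sum_{l<i}\alpha_{il}K_l\Big)+b'(y)\sum_{l\le i}\gamma_{il}K_l.\tag{6}$$

Here $u_j$ is the mean of $u$ on $I_j$. Since $b'\ge0$, each stage is a coercive linear problem in $V_h$. We denote the piecewise linear interpolant of the $y_j$ by $S^h(u)$, and define $\hat f^h$ as in (1) with $S^h$ in place of $S$.

Put $\bar F=\sum\omega_iF_i$. Each $F_i$ is $C^1$ on $\mathbb R^{m+1}$, with $F_i(y,0)=b(y)$ and $F_i(cX)=b(c)F_i(X)$. Hence

$$|F_i(X)-F_i(X')|\le C(|X|+|X'|)^{p-1}|X-X'|,\tag{7}$$

$$|F_i(X+W)-F_i(X)-F_i(W)|\le C\big(|X|^{p-1}|W|+|X||W|^{p-1}\big).\tag{8}$$

Let $R(\zeta)=1-\zeta\,\omega^T(I+\zeta\beta)^{-1}\mathbf 1$ be the stability function for $y'=-\zeta y$. Set $R_\infty=R(\infty)$, $d=\beta^{-1}\mathbf 1$ and $\vartheta_i=1-\sum_l\alpha_{il}d_l$. Since also $\vartheta_i=\sum_l\gamma_{il}d_l$, we have

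$$-\bar F(\sigma,-d\sigma)=\kappa\,b(\sigma),\qquad \kappa:=\sum_i\omega_i\big(p\vartheta_i-b(\vartheta_i)\big).\tag{9}$$

**Assumption 2.1.**

- **R1** *$\sum\omega_i=1$, and $|R(\zeta)|<1$ for $0<\zeta\le\infty$.*
- **R2** *$\kappa\ne0$.*

The linearly implicit Euler method has $R(\zeta)=1/(1+\zeta)$ and $\kappa=p-1$. ROS3P has $\gamma=\frac12+\frac{\sqrt3}6$, $\omega=(\frac23,0,\frac13)$ and

$$\alpha_{21}=\alpha_{31}=1,\quad\alpha_{32}=0,\quad\gamma_{21}=-1,\quad\gamma_{31}=-\gamma,\quad\gamma_{32}=\tfrac12-2\gamma.$$

It is A-stable with $R_\infty=1-\sqrt3$ [7], which gives R1. Moreover, $\vartheta_1=1$ and $\vartheta_3=\sqrt3-2$, so $3\kappa>\sqrt3\,p-2>0$. Both methods therefore satisfy Assumption 2.1 for all $p>2$.

## 3. Convergence analysis

In this section only R1 is assumed.

**3.1. The linear scheme.** Let $g=(g_1,\dots,g_m)$ be functions on $\Sigma$. The *response* to $g$ is the solution $Z_j=(z_j,K_j)$ of (5) with initial value zero, where $g_{ji}$ is the mean of $g_i$ on $I_j$. For $L^1$ data it is defined by eigenfunction expansion. We regard it as a step function $Z$ of time. The response to a single function is obtained by using that function in all stages.

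Let $P_\nu$, $\nu\ge0$, be the spectral projection of $I+A_h$ for $[4^\nu,4^{\nu+1})$. On its range,

$$\|z\|_{H^{s'}}\le C2^{\nu s'}\|z\|,\qquad \|z\|_{L^2(\Gamma)}\le C2^{\nu/2}\|z\|,\qquad\|z\|_{L^\infty}\le C2^\nu\|z\|.\tag{10}$$

These bounds follow from interpolation, the multiplicative trace inequality and Agmon's inequality $\|z\|_{L^\infty}^2\le C\|z\|\,\|(I+A_h)z\|$. The usual discrete version of the last inequality follows by comparing $z$ with $(I+A)^{-1}(I+A_h)z\in H^2$ and using inverse estimates. By duality,

$$\|P_\nu B_hg\|\le C2^{\nu/\mu}\|g\|_{L^\mu(\Gamma)},\qquad\mu\in\{1,2\}.\tag{11}$$

**Lemma 3.1.** *Let $2\le q<\infty$, $\mu\in\{1,2\}$ and $\theta:=2-2/q-1/\mu>0$.*

*(a) With $C$ independent of the discretization,*
$$\|P_\nu Z_j\|\le C2^{-\nu\theta}\|g\|_{L^q(0,t_{j+1};L^\mu(\Gamma))}.$$

*(b) Let $h_k\to0$, let $g^k$ be bounded in $L^q(0,1;L^\mu(\Gamma))$, and let $\sum\omega_ig_i^k\rightharpoonup^*g$ with $g$ in the same space. Then $Z^k\to(Lg,0)$ in $L^\infty(0,1;H^{s'})$ for $0\le s'<\min\{\theta,1\}$.*

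*Proof.* (a) By R1, $|R(\zeta)|\le e^{-c\min\{\zeta,1\}}$. The entries of $(I+\zeta\beta)^{-1}$ are $O((1+\zeta)^{-1})$. With $\lambda_\nu=4^\nu-1$ we obtain

$$\|P_\nu z_j\|\le C\sum_{l<j}\tau_lG_l\|P_\nu B_hg_l\|,\qquad G_l=\frac{\exp\big(-c\sum_{l<l'<j}\min\{\tau_{l'}\lambda_\nu,1\}\big)}{1+\tau_l\lambda_\nu},$$

where $g_l$ is the vector of stage data on $I_l$. We have $G_l\le1$. Since $\zeta/(1+\zeta)\le C(1-e^{-c\min\{\zeta,1\}})$, the sum $\sum\tau_l\lambda_\nu G_l$ is bounded by a telescoping sum. Thus $\sum\tau_lG_l\le C4^{-\nu}$, and Hölder's inequality and (11) give the assertion for $z_j$. For the stages, use
$$\|P_\nu K_j\|\le C\|P_\nu z_j\|+C\tau_j(1+\tau_j\lambda_\nu)^{-1}\|P_\nu B_hg_j\|$$
and $\tau_j^{1-1/q}(1+\tau_j\lambda_\nu)^{-1}\le C4^{-\nu(1-1/q)}$. The same argument with the kernel $e^{-\lambda_\nu t}$ applies to $Lg$.

(b) By (a) and (10), $Z^k$ and $Lg$ are bounded in $L^\infty(0,1;H^{s''})$ for some $s''>s'$. It therefore suffices to prove uniform convergence of the coefficient of each eigenfunction $\psi$, where $A\psi=\lambda\psi$.

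The $H^1$-projection $\psi_h$ of $\psi$ converges uniformly to $\psi$, and
$$(\nabla z,\nabla\psi_h)=\lambda(z,\psi_h)+(1+\lambda)(z,\psi-\psi_h),\qquad z\in V_h.$$
Testing (5) with $\psi_h$ gives $(K_{ji},\psi_h)=O(\tau^{1-1/q})$. For $c_j=(z_j,\psi_h)$ it then gives
$$c_{j+1}-c_j=\tau_j\Big(-\lambda c_j+\sum_i\omega_i\int_\Gamma g^k_{ji}\psi+\varepsilon_j\Big),\qquad\sum\tau_j|\varepsilon_j|\to0.$$
This is a perturbed Euler scheme for a scalar linear equation whose source converges weakly in $L^q(0,1)$. It converges uniformly to $(Lg,\psi)$. □

The next lemma treats the endpoint $q=q_*$, $\mu=2$, where $\theta=s$.

**Lemma 3.2.** *Let $h_k\to0$ and $u^k\rightharpoonup u$ in $U_{q_*}$. Then the responses $Z^k$ are bounded in $L^\infty(0,1;L^p(\Gamma))$ and converge to $(Lu,0)$ in $L^p(\Sigma)$. In particular, $Lu$ and $S(u)$ belong to $L^\infty(0,1;L^p(\Gamma))$.*

*Proof.* Fix $j$ and $M\ge0$, and let $Tu$ be the trace of $\sum_{\nu\ge M}P_\nu Z_j$. For $2<q<4$ define $\pi>q$ by $1/\pi=2/q-1/2$.

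Let $\|u\|_{U_q}=1$ and $\nu_0\ge0$. By Lemma 3.1(a) and (10), the terms with $\nu<\nu_0$ sum to at most $C2^{\nu_0/\pi}$ in $L^\infty(\Gamma)$. The others sum to at most $C2^{\nu_0(1/\pi-1/2)}$ in $L^2(\Gamma)$. Hence
$$\big|\{|Tu|>2C2^{\nu_0/\pi}\}\big|\le2^{-\nu_0},$$
so $T$ is of weak type $(q,\pi)$. The Marcinkiewicz theorem [2] turns two such estimates into a strong estimate at intermediate exponents. We apply it to the scalar amplitude of $u$, keeping the directions $u(t)/\|u(t)\|_{L^2(\Gamma)}$ fixed, and obtain

$$\|Tu\|_{L^p(\Gamma)}\le C\|u\|_{U_{q_*}}.\tag{12}$$

The case $M=0$ proves boundedness.

Now let $\varepsilon>0$ and split $u^k$ at the last node not exceeding $t_j-\varepsilon$. If there is no such node, the earlier part is zero. For the earlier part, all block bounds, and hence (12), gain the factor $\exp(-c\varepsilon\min\{\lambda_M,1/\tau\})$. For $t\in I_j$, the later part involves only the values of $u^k$ on $(t-\varepsilon-2\tau,t+\tau)$. Integrating over $t$ and using $p\ge q_*$ gives

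$$\limsup_{k\to\infty}\Big\|\sum_{\nu\ge M}P_\nu Z^k\Big\|^p_{L^p(\Sigma)}\le C\big(e^{-c\varepsilon\lambda_M}+\varepsilon\big).$$

The terms with $\nu<M$ are uniformly bounded on $\Sigma$, so $|Z^k|^p$ is equi-integrable. Lemma 3.1(b) with $1/2<s'<s$ gives convergence in measure, and Vitali's theorem gives convergence in $L^p(\Sigma)$. The last assertion follows from Fatou's lemma and (4). □

**3.2. Limits of discrete states.** The limit of the nonlinear scheme can be read off from the linear response.

**Proposition 3.3.** *Let $h_k\to0$ and $u^k\rightharpoonup u$ in $U_q$, where $2<q<\infty$ and $u\in U_{q_*}$. Let $Z^k$ be the response to $u^k$ and $W^k=Z^k-(Lu,0)$. Suppose that $W^k$ is bounded in $L^{4p^2}(0,1;L^p(\Gamma))$ and that*
$$-\bar F(W^k)\rightharpoonup^*v\in C(\overline\Sigma).$$
*Then $S^{h_k}(u^k)\to S(u+v)$ in $C(L^2)$.*

*Proof.* We omit the index $k$. Put $y=S(u+v)$, which lies in $L^\infty(0,1;L^p(\Gamma))$ by Lemma 3.2. By Lemma 3.1(b), $W\to0$ in $L^\infty(0,1;L^2(\Omega))$ and in measure on $\Sigma$.

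Let $\Xi$ be the response to the stage data $-F_i(W)-b(y)$, and set $\tilde X=(y_0,0)+Z+\Xi$. These data are bounded in $L^{4p}(0,1;L^1(\Gamma))$, for which $\theta>s$. Lemma 3.1(b) and (4) yield

$$\tilde X-(y,0)-W\to0\quad\text{in }L^\infty(0,1;H^s).\tag{13}$$

Consider $E_i=F_i(\tilde X)-F_i(W)-b(y)$. Boundedness and convergence in measure imply $|W|\rightharpoonup0$ in $L^p(\Sigma)$ and $|W|^{p-1}\rightharpoonup0$ in $L^{p/(p-1)}(\Sigma)$. Thus (7), (8) and (13) give $E\to0$ in $L^1(\Sigma)$. Since $E$ is bounded in $L^{4p}(0,1;L^1(\Gamma))$, we have
$$\epsilon:=\|E\|_{L^{3p}(0,1;L^1(\Gamma))}\to0.$$

Let $X=(y_j,K_j)$ solve (5), (6). Then $X-\tilde X$ is the response to $F_i(\tilde X)-F_i(X)-E_i$. We order the unknowns as they are computed, namely $y_0,K_{01},\dots,K_{0m},y_1,\dots$, and show inductively that their errors in $H^s$ are at most one.

Suppose this holds before the current unknown. Let $e^*$ be the largest error up to and including that unknown, where errors in step $j$ are weighted by $e^{-\Lambda t_j}$. The function $F_i$ does not depend on later stages, and it is affine in $K_i$ with coefficient $\gamma b'(y_j)$. By (7), every flux difference that enters up to this point is therefore bounded in $L^1(\Gamma)$ by
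$$C\big(1+\|\tilde X(t)\|_{L^p(\Gamma)}\big)^{p-1}e^{\Lambda t}e^*.$$
The factor in front of the exponential is bounded in $L^{4p}(0,1)$. Lemma 3.1(a) with $(q,\mu)=(3p,1)$, for which again $\theta>s$, and Hölder's inequality give
$$e^*\le C\Lambda^{-1/(12p)}e^{\Lambda\tau}e^*+C\epsilon.$$
Fix $\Lambda$ so large that the first coefficient is at most $1/2$ for small $\tau$. The current error is then at most $2Ce^\Lambda\epsilon$, which closes the induction for large $k$. Hence $X-\tilde X\to0$ in $L^\infty(0,1;H^s)$, and the assertion follows from (13). □

**3.3. Uniform convergence result.**

**Theorem 3.4.** *Let R1 hold, let $q\ge q_*$, and let $\mathcal D\subset U_q$ be bounded. Then for every sequence $h_k\to0$,*
$$\sup_{u\in\mathcal D}\|S^{h_k}(u)-S(u)\|_{C(L^2)}\to0.$$
*In particular, $\hat f^{h_k}\to\hat f$ uniformly on $\mathcal D$.*

*Proof.* It suffices to take $q=q_*$. If $u^k\rightharpoonup u$, then Lemma 3.2 shows that Proposition 3.3 applies with $v=0$. Thus $S^{h_k}(u^k)\to S(u)$ for any $h_k\to0$.

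Applying this to constant sequences, we find $h_k'\to0$ with $\|S^{h_k'}(u^k)-S(u^k)\|_{C(L^2)}\le1/k$. Applying it to $h_k'$ then shows $S(u^k)\to S(u)$. So (3) holds for weakly convergent sequences, and weak compactness completes the proof. □

## 4. Controls of vanishing cost

Let Assumption 2.1 hold and let $2\le q<q_*$. Enlarging $q$ if necessary, we assume $q>2$. Put $\chi=1/q-1/q_*>0$. Until the last step we take $V_h=H^1$.

**4.1. The time grids.** Divide $[0,1]$ into $N=4k^2$ periods of equal length. Each period consists of the $2n$ steps
$$\tau_j=\delta\rho^{\min\{j,2n-j\}},\qquad j=0,\dots,2n-1,$$
where $\rho\ge2$ is an integer and $\delta$ is determined by the length of the period. Then

$$N\tau_j\le\rho^{-|j-n|},\qquad N\tau_n\ge1/3.\tag{14}$$

We choose the parameters as follows.

- If $R_\infty\ne0$, then $\rho$ is a large constant, fixed in Lemma 4.2. We write $|R_\infty|=\rho^{-\eta}$ and require $\eta\le\min\{\chi/2,1/(8p^2)\}$. We let $n$ be the least integer with $|R_\infty|^n\le N^{-2}$.
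- If $R_\infty=0$, then $n=1$, $\eta=0$ and $\rho=N^{\lceil4+2/\chi\rceil}$. We use the convention $R_\infty^0=1$.

In both cases $\delta$ is bounded below by a fixed power of $1/N$. With $r=\sqrt\delta$ we have

$$\rho^{\eta n}\delta^\chi\le N^{-2},\qquad kr\to0.\tag{15}$$

**4.2. A single pulse.** Divide $\Gamma$ into $4k$ equal segments, $k$ on each side, and let $x$ be the midpoint of one of them. Let $w_x$ equal $r^{-1-1/p}$ on the part of $\Gamma$ within distance $\ell r$ of $x$, and zero elsewhere. One linear step of length $\delta$ with this control produces the spike
$$\sigma=\delta\varphi(\delta A)Bw_x,\qquad\varphi(\zeta)=\frac{1-R(\zeta)}\zeta>0.$$
Put $\sigma_0=\sigma$. If $R_\infty\neq0$, also put $\sigma_M=\prod_{l=1}^M\big(R(\rho^l\delta A)/R_\infty\big)\sigma$. All statements below are uniform in $x$.

**Lemma 4.1.** *The constant $\ell$ can be fixed, independently of $\rho$, so that $\int_\Gamma b(\sigma)$ has a positive limit as $k\to\infty$. For fixed $M$ and $\varepsilon>0$, the integral of $|\sigma_M|^p$ over $\Gamma\setminus B_\varepsilon(x)$ tends to zero.*

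*Proof.* We have $\sigma_M=\delta\psi(\delta A)Bw_x$, where $\psi$ is a fixed rational function that vanishes at infinity and has only negative poles. By partial fractions, the kernel of $\psi(-\Delta)$ on $\mathbb R^2$ is a finite combination of Bessel potentials. It is at most logarithmically singular and decays exponentially. Even periodic reflection therefore gives
$$|\sigma_M(x')|\le C_Mr^{-1/p}e^{-c_M|x'-x|/r},$$
which proves the second assertion.

The point $x$ has distance at least $1/(2k)$ from the corners, and $kr\to0$. Thus the mirror images and the other sides of $\Gamma$ are negligible, and
$$\int_\Gamma b(\sigma)\to\int_{\mathbb R}b\big(G*\mathbf 1_{[-\ell,\ell]}\big).$$
Here $G$ is twice the restriction of the kernel of $\varphi(-\Delta)$ to a line through the origin. Its integral is $\bar G=\frac1\pi\int_{\mathbb R}\varphi(\xi^2)\,d\xi>0$. The limit equals $2\ell\,b(\bar G)+O(1)$ as $\ell\to\infty$, and so is positive for large $\ell$. □

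Next we follow the spike through one period and compute the flux that it generates.

**Lemma 4.2.** *Let $Z$ be the response to the control that equals $R_\infty^{1-n}w_x$ on step $0$ and vanishes afterwards. Set*
$$D_x=-N\sum_{j=0}^{2n-1}\tau_j\bar F(Z_j).$$
*If $\rho$ is large enough, then for all large $k$*

$$\|Z_j\|_{H^s}\le C\rho^{\eta|j-n|}\quad(0\le j<2n),\qquad\|z_{2n}\|_{H^s}\le CN^{-2},\tag{16}$$

$$\|D_x\|_{L^1(\Gamma)}\le C,\qquad\Big|\int_\Gamma D_x\Big|\ge c>0.\tag{17}$$

*Moreover, $\int_{\Gamma\setminus B_\varepsilon(x)}|D_x|\to0$ for every $\varepsilon>0$.*

*Proof.* Constants in this proof are independent of $\rho$, $k$ and $M$. Write $\xi=2^\nu r$. The two bounds in (11) give $\|P_\nu Bw_x\|\le Cr^{-1-1/p}\min\{\xi,\xi^{1/2}\}$, whence

$$\|P_\nu\sigma\|_{H^s}\le C\frac{\xi^s\min\{\xi,\xi^{1/2}\}}{1+\xi^2}\le C\min\{\xi,\xi^{-1/2}\}.\tag{18}$$

The stages of step $0$ obey the same bound times $|R_\infty|^{1-n}$. On later steps $K_j=-\tau_jA(I+\tau_jA\beta)^{-1}\mathbf 1z_j$, so

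$$\|P_\nu(K_j+dz_j)\|\le C\min\{1,(\tau_j4^\nu)^{-1}\}\|P_\nu z_j\|.\tag{19}$$

If $R_\infty=0$, then $z_1=\sigma$ and $|R(\zeta)|\le C/(1+\zeta)$. Summing (18) over $\nu$ gives $\|z_1\|_{H^s}\le C$ and $\|z_2\|_{H^s}\le C\rho^{-1/2}$, which proves (16).

If $R_\infty\neq0$, then
$$z_j=R_\infty^{j-n}\prod_{l=1}^{j-1}\frac{R(\tau_lA)}{R_\infty}\,\sigma,\qquad1\le j\le2n.$$
Consider the factors on the range of $P_\nu$. At most $2\max\{0,\log_\rho\xi^{-2}\}$ of them have $\tau_l4^\nu<1$, and each of these has norm at most $\rho^\eta$. The others equal $I+O((\tau_l4^\nu)^{-1})$, and their errors are dominated by two geometric series. Every partial product is therefore bounded by $C\max\{1,\xi^{-4\eta}\}$. As $\eta\le1/8$, we obtain

$$\|P_\nu z_j\|_{H^s}\le C|R_\infty|^{j-n}\min\{\xi^{1/2},\xi^{-1/2}\}.\tag{20}$$

The same bound without the power of $R_\infty$ holds for $\sigma_M$. Summation proves (16), and (14) then bounds $D_x$ in $L^1(\Gamma)$.

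Now let $n>2M$ and $|j-n|\le M$. If $R_\infty=0$, this means $M=0$ and $j=1$. The steps $M+1,\dots,j$ have length at least $\rho^{M+1}\delta$. On blocks with $\rho^{M+1}\xi^2\ge1$, the product of the factors that occur in $z_j$ but not in $\sigma_M$ is thus $I+O(\rho^{-M-1}\xi^{-2})$. Together with (18)–(20), this gives

$$\big\|R_\infty^{n-j}Z_j-(\sigma_M,-d\sigma_M)\big\|_{H^s}\le C\sum_\nu\xi^{1/2}\min\{1,\rho^{-M-1}\xi^{-2}\}\le C\rho^{-(M+1)/4}.$$

By (14), (16) and $p\eta\le1/2$, the steps with $|j-n|>M$ contribute at most $C\rho^{-(M+1)/2}$ to $D_x$. Using (7) and (9), we arrive at

$$\|D_x-\kappa\,\Theta_Mb(\sigma_M)\|_{L^1(\Gamma)}\le C\rho^{-(M+1)/4},\qquad\Theta_M=N\sum_{|j-n|\le M}\tau_j\,b(R_\infty^{j-n}),\tag{21}$$

with $|\Theta_M|\le C$.

For $M=0$ we have $\Theta_0\ge1/3$. Hence R2 and Lemma 4.1 give the lower bound in (17) once $\rho$ is large. For the last assertion, let $k\to\infty$ in (21) and use Lemma 4.1. If $R_\infty=0$, the right-hand side tends to zero because $\rho\to\infty$. Otherwise let $M\to\infty$ afterwards. □

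**4.3. Reproduction of an arbitrary control.**

**Theorem 4.3.** *Let Assumption 2.1 hold and let $2\le q<q_*$. There are nested time grids with $\tau\to0$ and numbers $\bar h_k>0$ with the following property. Let $h_k$ combine the $k$-th grid with $V_h=H^1$ or with finite elements of mesh size at most $\bar h_k$. Then for every $v\in U$ there are piecewise constant controls $u^k$ on these time grids such that*
$$u^k\to0\ \text{ in }U_q,\qquad S^{h_k}(u^k)\to S(v)\ \text{ in }C(L^2).$$
*The smallest step is bounded below by a fixed power of the largest. If $R_\infty\ne0$, all ratios of neighboring steps equal $\rho$ or $1/\rho$ for a constant $\rho$.*

*Proof.* By (4) and a diagonal argument, we may assume $v\in C(\overline\Sigma)$. Let $x_0,\dots,x_{N-1}$ run cyclically through the $4k$ midpoints. Define $c_a$ by
$$b(c_a)\int_\Gamma D_{x_a}=4\,v(a/N,x_a).$$
By (17), these numbers are bounded uniformly in $k$. Let $u^k$ equal $c_aR_\infty^{1-n}w_{x_a}$ on the first step of period $a$, and zero on all other steps. Since $\|w_x\|_{L^2(\Gamma)}=C\delta^{-1/q_*}$, (15) gives
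$$\|u^k\|_{U_q}\le CN^{1/q}\rho^{\eta n}\delta^\chi\to0.$$

Each $R(\tau_jA)$ is a contraction on $H^s$. By (16), all pulses before period $a$ together contribute $O(1/N)$ in $H^s$ to the response $Z^k$ during that period. Therefore (14) and (16) imply
$$\int_0^1\|Z^k(t)\|_{L^p(\Gamma)}^{4p^2}\,dt\le C\sum_j\rho^{-(1-4p^2\eta)|j-n|}\le C.$$
For $\psi\in C(\overline\Sigma)$, the homogeneity of $\bar F$, estimate (7) and Lemma 4.2 yield
$$-\int_\Sigma\bar F(Z^k)\psi=\frac1N\sum_ab(c_a)\,\psi(a/N,x_a)\int_\Gamma D_{x_a}+o(1)=\frac4N\sum_a(v\psi)(a/N,x_a)+o(1).$$
The last expression converges to $\int_\Sigma v\psi$. Proposition 3.3 with $u=0$ proves the assertion for $V_h=H^1$.

For fixed $k$, Céa's lemma and induction over the finitely many stages show that the finite element solutions converge in $H^1$ as the mesh size tends to zero. This also holds along convergent sequences of controls, so it is uniform on the compact set $|c_a|\le k$. Choose $\bar h_k$ so that the error on this set is at most $1/k$.

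Finally, all time nodes are rational. We obtain nested grids by passing to a subsequence in which each $N$ is a multiple of all denominators of the preceding grid. □

By (4), the exact states $S(u^k)$ converge to $S(0)$, which differs from $S(v)$ for $v\ne0$. Hence (3) fails on every ball of $U_q$ about zero. Under Assumption 2.1, the condition $q\ge q_*$ in Theorem 3.4 is therefore necessary and sufficient.

## 5. Application to the boundary control problem

**5.1. Discrete optimal values.** Let $J_*=\inf_{v\in U}J(S(v))$ be the optimal value without control cost and without constraints.

**Corollary 5.1.** *Let Assumption 2.1 hold, and let $U_{\rm ad}$ contain a ball of $U_q$ about zero, where $2\le q<q_*$. Suppose that $J(S(0))>J_*$. Then for every $\alpha>0$, the discretizations of Theorem 4.3 satisfy*
$$\limsup_{k\to\infty}\ \inf_{U_{\rm ad}}\hat f^{h_k}\le J_*<\inf_{U_{\rm ad}}\hat f.$$
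*The condition $J(S(0))>J_*$ holds for the data of [13, (37)], namely $p=4$, $y_0=1$, $y_d=0.2$ and $y_Q=1-0.8t$.*

*Proof.* The controls of Theorem 4.3 are eventually admissible, and $\hat f^{h_k}(u^k)\to J(S(v))$. This proves the first inequality. If $\inf\hat f=J_*$, then every minimizing sequence tends to zero in $U$, and (4) gives $J(S(0))=J_*$, a contradiction.

For the stated data, let $x_c$ be the center of $\Omega$. The function
$$0.4-0.4^4\big(4t+|x-x_c|^2\big)$$
is a subsolution of (2) with $u=0$. Hence $y=S(0)$ satisfies $y(1)\ge0.28$. The state and the adjoint state are continuous on $[0,1]\times\overline\Omega$ [12, Thm. 5.5], and the adjoint state has terminal value $y(1)-0.2>0$. Its trace, which represents the derivative of $J\circ S$ at zero on $L^\infty(\Sigma)$, is therefore nonzero. So zero does not minimize $J\circ S$. □

**Remark 5.2.** The effect is caused by the linearization in (6). The implicit Euler method inherits the Lipschitz estimate in (4) from the monotonicity of $b$, uniformly over all grids with small $\tau$, so vanishing controls have vanishing effect. Convergence tests with a fixed bounded control cannot reveal the difference, since Theorem 3.4 applies to the grids of Section 4.

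**5.2. Uniform grids.** For ROS3P on balls of $U$, even uniform time steps do not restore (3).

**Proposition 5.3.** *Consider ROS3P with $p\ge4$, $y_0=0$, $V_h=H^1$ and uniform steps $\tau$. There are controls $u^\tau$, bounded in $U$, with*
$$\|S^h(u^\tau)-S(u^\tau)\|_{C(L^2)}\ge c\,\tau^{1-p/4}\qquad\text{for small }\tau.$$

*Proof.* Let $r=\sqrt\tau$, and let $w$ equal $r^{-3/2}$ within distance $r$ of the midpoint $x$ of a side, and zero elsewhere. Let $u^\tau=w$ on the first step and zero afterwards. Then $\|u^\tau\|_U^2=2$.

The first stage $K=\tau(I+\gamma\tau A)^{-1}Bw$ is nonnegative. The kernel representation in Lemma 4.1 gives $K\ge cr^{-1/2}$ on $\overline\Omega\cap B_r(x)$ and $cr^{1/2}\le\|K\|\le Cr^{1/2}$. Since $b'(0)=0$,
$$y_1=\tau\varphi(\tau A)Bw-\tau\psi(\tau A)Bb(K),\qquad 3\psi(\zeta)=\frac1{1+\gamma\zeta}+\frac{(2\gamma-\frac12)\zeta}{(1+\gamma\zeta)^2}\ge\frac1{1+\gamma\zeta}.$$
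We have $b(K)\ge cr^{(3-p)/2}w$ on $\Gamma$. By the spectral theorem and positivity of the resolvent, the second term has norm at least $cr^{(3-p)/2}\|K\|\ge c\tau^{1-p/4}$.

The first term has norm at most $C\|K\|$. The same holds for $(Lu^\tau)(\tau)$, because $(1-e^{-\zeta})/\zeta\le C/(1+\gamma\zeta)$, and hence for $S(u^\tau)(\tau)$ by (4). Since $\|K\|\to0$, the assertion follows. □

## 6. Conclusions

For the Stefan–Boltzmann problem of [13], ROS3P converges uniformly along all sequences of time grids with $\tau\to0$ if the box constraints are relaxed to a bound in $L^{8/3}(0,1;L^2(\Gamma))$. The exponent $8/3$ cannot be lowered. Below it, on suitable nested grids with bounded step ratios and fine spatial meshes, the discrete problems can imitate any boundary control at vanishing cost. Thus the convergence hypothesis of [13] does not extend to the unconstrained version of its model problem.

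Theorem 3.4 concerns states in $C(L^2)$ and objective values. It does not verify the stronger state norm or the derivative and adjoint conditions of [13]. Theorem 4.3 concerns the discrete problems, and we do not claim that an algorithm with reliable error estimators would accept the constructed controls. The ratio $\rho$ is large and has not been optimized, and the exact threshold for uniform grids remains open.
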